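# The Robustness-Performance Tradeoff with Observed Rewards: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy for a Markov decision process with uncertain rewards can be judged by its nominal return and by its worst-case return. Xu and Mannor showed that the best tradeoff between the two is given by a linear program, for every state-wise polytope of rewards. Their policies, however, never look at the rewards they collect. We ask what happens when they do, and answer the question for every polytope. If the uncertainty set contains the box spanned by the nominal rewards and the action-wise worst rewards, then an index policy with linearly many memory states is optimal. It can be computed exactly in polynomial time, also for the discounted infinite horizon. For *every* other fixed shape of uncertainty set the problem is PSPACE-hard. If Nature must fix all rewards in advance, even intervals are NP-hard.

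## 1 Introduction

Worst-case planning protects a decision maker against errors in her model, often at a high cost when the model is right. Xu and Mannor [1] therefore proposed to maximize a weighted sum of the nominal return and the worst-case return of a Markov decision process (MDP). They found this Robustness-Performance (RP) tradeoff to be easy when only the rewards are uncertain: a Markov policy is optimal, and linear programming finds it whatever the uncertainty polytopes are. They traced the difficulties to uncertain transitions.

The histories in [1] consist of states and actions. In most applications the decision maker also sees what she earns. This information is useless for either criterion alone, since each has an optimal Markov policy. For the tradeoff it is valuable, because one unexpected reward refutes the nominal model and lets her retreat to a robust policy. Nature, in turn, may pay nominal rewards for a while in order to strike later. Which uncertainty sets remain tractable?

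We give a complete answer, which also covers decision makers who see the rewards of some actions they did not take. We call the uncertainty *separable* if Nature can do its worst to any chosen set of actions while remaining invisible through all the others. Separable problems are solvable in polynomial time. Each non-separable shape makes the problem PSPACE-hard by itself, even when the only other states have known rewards. An $\ell_1$ ball on two actions is such a shape, and so is a common shock to two actions. So is a box, if the reward of the other action is seen too.

Several lines of work are related. Mannor, Mebel and Xu [2] let the decision maker observe deviations, but optimize a single worst-case criterion with a deviation budget. Nominal and worst-case criteria are combined in [3] for stationary policies under uncertain transitions, and in [4] for guarantees that hold on every trajectory. To the best of our knowledge, the RP tradeoff with observed rewards has not been studied, and no classification of uncertainty sets by its complexity was known.

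We borrow the following ideas. The weighted sum describes a game against an opponent who is adversarial only with some probability [5], and our Lemma 1 is a recursion of the kind used for such games [6]. A belief that moves as a running minimum appears in continuous-time stopping games whose opponent may not exist [7, 8], and ratchet policies go back to contract theory [9]. The closest algorithmic work is by Zhang, Cheng and Conitzer [10]. They bound a continuation value from below, whereas our separable case caps it from above. Their algorithm is exact for finite horizons and approximate for discounted ones, and ours is exact for both.

Section 2 sets up the model. Section 3 solves the separable case, and Section 4 shows that all other cases are hard. Section 5 works out an example, and Section 6 concludes.

## 2 RP tradeoffs with observed rewards

### 2.1 The model

An MDP has a finite state set $S$, finite action sets $A_s$ and known transition probabilities $p$. Let $E$ be the set of state-action pairs, and write $p_e\cdot f=\sum_{s'}p(s'|e)f(s')$ for $e\in E$. The reward vector of state $s$ lies in $\bar{\mathbf r}_s+K_s$, where $\bar{\mathbf r}_s$ is nominal and $K_s\subset\mathbb R^{A_s}$ is a polytope containing $0$. All data are rational.

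At each step Nature, knowing the past but not the current action, chooses a deviation $d\in K_s$. This is the stochastic game of [1, Section 3.2]. The decision maker chooses $a$, earns $\bar r(s,a)+d_a$, and sees $d_j$ for all $j$ in a given set $O_s(a)\ni a$. The basic case is $O_s(a)=\{a\}$. Her policy may be randomized and may depend on everything she has seen. A policy that ignores these observations is *blind*.

We consider the discounted return with $\gamma<1$, and the total return ($\gamma=1$) of an acyclic MDP. The second reduces to the first by copying the states once per stage and multiplying the rewards of stage $t$ by $\gamma^{-t}$. We therefore give algorithms for the first and hardness proofs for the second.

Let $P(\pi,s)$ be the expected return when Nature always chooses $d=0$, and let $R(\pi,s)$ be its infimum over Nature's strategies. For $\lambda\in(0,1]$, maximizing $\lambda P+(1-\lambda)R$ amounts to finding

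$$V(s,z)\triangleq\sup_\pi\{P(\pi,s)+zR(\pi,s)\},\qquad z=(1-\lambda)/\lambda .$$

This function is convex and Lipschitz in $z\ge0$. The robust value $R^*(s)\triangleq\max_\pi R(\pi,s)$ is attained by a blind stationary policy [11], which we call the *robust policy*.

**Proposition 1.** *Let $\lambda\in(0,1)$ and let all rewards be nonnegative. Observation raises the optimum of $\lambda P+(1-\lambda)R$ by a factor of at most $2-\lambda$, and this constant is best possible.*

*Proof.* Let $P^*=\max P$. No policy exceeds $\lambda P^*+(1-\lambda)R^*$. Since $P\ge R\ge 0$, blind policies attain at least $\max\{\lambda P^*,R^*\}$, which gives the bound.

For tightness take one state with a sure reward $1$ and a risky reward in $[0,1/\lambda]$ of nominal value $1/\lambda$. The blind optimum is $1/(1-\gamma)$. Taking the risky action until its first shortfall gives $\lambda P=1/(1-\gamma)$ and $R\geq\gamma/(1-\gamma)$. Let $\gamma\to1$. ∎

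For a state with data $(K,O)$, let $\delta_a\triangleq-\min_{d\in K}d_a\ge0$. A deviation $d$ is *hidden from* $a$ if it vanishes on $O(a)$. We set $\chi_a(d)=0$ in that case and $\chi_a(d)=1$ otherwise.

**Definition 1.** $(K,O)$ is *separable* if for every set $T$ of actions there is a $d\in K$ with $d_a=-\delta_a$ for all $a\in T$ and $\chi_a(d)=0$ for all $a\notin T$.

When $O(a)=\{a\}$, this says exactly that $K\supseteq\prod_a[-\delta_a,0]$.

### 2.2 A recursion in the tradeoff weight

The principle of optimality survives if the weight $z$ is allowed to change. Let $D_s$ be the finite set of all vertices of the sections $\{d\in K_s: d_j=0\ \forall j\in J\}$, $J\subseteq A_s$. Let $\Delta(D_s)$ be the set of distributions on it.

**Lemma 1.** *With $y_a=z(1-\mathbb E_\mu\chi_a)$,*

$$V(s,z)=\min_{\mu\in\Delta(D_s)}\max_{a}\Big\{(1+z)\bar r(s,a)+z\,\mathbb E_\mu d_a+\gamma\,p_{s,a}\cdot\big[V(\cdot,y_a)+(z-y_a)R^*\big]\Big\}.\tag{1}$$

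*Proof.* Let $\mathcal C(s')$ be the set of pairs $(P(\pi,s'),\rho)$ with $\rho\le R(\pi,s')$. It is convex, because policies can be mixed. The supremum of $P+y\rho$ over it is $V(s',y)$.

Behavior after a visible deviation does not affect $P$, so the robust policy is optimal there. It remains to choose action probabilities $q_a$, and pairs $(P_a(s'),\rho_a(s'))\in\mathcal C(s')$ to follow a nominal observation. Thus $V(s,z)$ is the supremum over these choices of

$$\inf_{d\in K_s}\sum_aq_a\Big\{(1+z)\bar r(s,a)+zd_a+\gamma\,p_{s,a}\cdot\big[P_a+z\rho_a+z\chi_a(d)(R^*-\rho_a)\big]\Big\}.$$

Given $d$, take the section defined by its zero coordinates, and replace $d$ by a vertex of that section minimizing $\sum_a q_ad_a$. No $\chi_a$ increases and $\rho_a\le R^*$, so the expression does not increase. Hence Nature may be restricted to $\Delta(D_s)$.

The expression is linear in $\mu$ and in $(q_a,q_aP_a,q_a\rho_a)_a$, which ranges over a convex set. The minimax theorem gives (1). ∎

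## 3 The RP tradeoff for MDPs with separable uncertainty

In this section every state is separable and $\gamma<1$. Taking $T=A_s$ shows that Nature can pay the lowest rewards $\underline r(s,a)$ of all actions at once. So $R^*$ is the value of the ordinary MDP with rewards $\underline r$. Put

$$\kappa_e\triangleq\underline r(e)+\gamma\,p_e\cdot R^* .$$

### 3.1 The structure of optimal policies

Nature's only real choice is when to reveal itself. The *plan* of a policy is the blind policy that it follows while all observations are nominal. Write $e_t=(s_t,a_t)$.

**Lemma 2.** *If $\pi$ has plan $\sigma$, then $P(\pi,s)=P(\sigma,s)$ and*

$$R(\pi,s)\le\inf_\tau\ \mathbb E_\sigma\Big[\sum_{t<\tau}\gamma^t\bar r(e_t)+\gamma^\tau\kappa_{e_\tau}\Big],\tag{2}$$

*where $\tau\le\infty$ ranges over stopping times of $(e_t)$. Equality holds if $\pi$ switches to the robust policy after the first visible deviation.*

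*Proof.* The claim on $P$ is immediate. Fix $\tau$. At each time $t\le\tau$, let $T$ be the set of actions that would make $\tau=t$, and let Nature use the deviation of Definition 1. After $\tau$ it pays $\underline r$. All observations before $\tau$ are nominal, and the conditional return from $\tau$ on is at most $\kappa_{e_\tau}$. This proves (2).

Conversely, deterministic strategies suffice for Nature against a fixed policy. Under such a strategy the first visible deviation occurs at a stopping time $\tau$. Earlier rewards are nominal because $a\in O(a)$, and switching secures $\kappa_{e_\tau}$. ∎

Consider the equations

$$\begin{aligned}U(e,y)&=(1+y)\bar r(e)+\gamma\,p_e\cdot\hat V(\cdot,y),\\ W(e,z)&=\min_{0\le y\le z}\{U(e,y)+(z-y)\kappa_e\},\\ \hat V(s,z)&=\max_aW((s,a),z).\end{aligned}\tag{3}$$

They define a $\gamma$-contraction on bounded functions on $S\times[0,Z]$, for every $Z$. The contraction preserves convexity together with the Lipschitz constant $\max_e\max\{|\kappa_e|,|\bar r(e)|/(1-\gamma)\}$. So (3) has a unique locally bounded solution, which is convex and Lipschitz in $z$.

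Superscripts $+$ and $-$ denote right and left derivatives in the weight. Define the *index* of $e$, and an intercept when the index is finite, by

$$\zeta_e\triangleq\inf\{y\ge0:U^+(e,y)\ge\kappa_e\},\qquad b_e\triangleq U(e,\zeta_e)-\kappa_e\zeta_e .$$

By convexity the minimum in (3) is attained at $y=\min\{z,\zeta_e\}$. Therefore

$$W(e,z)=\begin{cases}U(e,z),&z\le\zeta_e,\\ b_e+\kappa_ez,&z\ge\zeta_e,\end{cases}\qquad W^\pm(e,z)=\min\{U^\pm(e,z),\kappa_e\}.\tag{4}$$

A *mode* is a pair $(y,\circ)$ with $y\geq 0$ and $\circ\in\{+,-\}$, other than $(0,-)$. Each $e$ with a finite index has a *lottery* over modes. If $\zeta_e=0$, it returns $(0,+)$. Otherwise $U^-(e,\zeta_e)\le\kappa_e\le U^+(e,\zeta_e)$, and it returns $(\zeta_e,\circ)$ with a random sign such that $\mathbb E\,U^\circ(e,\zeta_e)=\kappa_e$.

The *index plan* acts as follows in state $s$ and mode $(y,\circ)$. It plays a fixed pair $e=(s,a)$ with $W(e,y)=\hat V(s,y)$ and $W^\circ(e,y)=\hat V^\circ(s,y)$. If $U^\circ(e,y)\le\kappa_e$, it keeps its mode. Otherwise it draws the next mode from the lottery of $e$. From any initial mode it reaches at most $2|E|+1$ modes.

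**Theorem 1.** *$V=\hat V$. The value $V(s,z)$ is attained by following the index plan from mode $(z,+)$ until a deviation is seen, and the robust policy afterwards.*

*Proof. Upper bound.* Fix a policy with plan $\sigma$. Let $z_0=z$ and $z_{t+1}=\min\{z_t,\zeta_{e_t}\}$. For $\xi\in[0,z]$, let $\tau_\xi$ be the first $t$ with $\zeta_{e_t}<\xi$. Then $\tau_\xi>t$ exactly when $\xi\le z_{t+1}$. Using $\tau_\xi$ in (2) and integrating over $\xi$ gives

$$P+zR\le\mathbb E_\sigma\sum_t\gamma^t\big[(1+z_{t+1})\bar r(e_t)+(z_t-z_{t+1})\kappa_{e_t}\big].$$

The bracket equals $W(e_t,z_t)-\gamma\,p_{e_t}\cdot\hat V(\cdot,z_{t+1})$, and $W(e_t,z_t)\le\hat V(s_t,z_t)$. Telescoping bounds the sum by $\hat V(s,z)$.

*Lower bound.* To state $s$ and mode $(y,\circ)$ attach the slope $w=\hat V^\circ(s,y)$ and the intercept $v=\hat V(s,y)-yw$. Let $e$ be the pair played, and let $v',w'$ belong to the next state and mode. We claim that

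$$v=\bar r(e)+\gamma\,\mathbb Ev',\qquad w\le\bar r(e)+\gamma\,\mathbb Ew',\qquad w\le\kappa_e.\tag{5}$$

The last inequality follows from (4). If the mode is kept, then $W$ and $U$ have the same value and the same $\circ$-derivative at $y$, which gives the other two relations.

If the mode is redrawn, then $\zeta_e\le y$, so $w=\kappa_e$ and $v=b_e$. By its construction the lottery of $e$ satisfies

$$\begin{aligned}\bar r(e)+\gamma\,\mathbb Ew'&=\mathbb E\,U^\circ(e,\zeta_e)\ge\kappa_e,\\ \bar r(e)+\gamma\,\mathbb Ev'&=U(e,\zeta_e)-\zeta_e\,\mathbb E\,U^\circ(e,\zeta_e)=b_e.\end{aligned}\tag{6}$$

This proves (5). Its first relation gives $P=v_0$. Its second makes $\sum_{i<t}\gamma^i\bar r(e_i)+\gamma^tw_t$ a bounded submartingale. Optional stopping, the third relation and Lemma 2 give $R\ge w_0$. Hence $P+zR\ge v_0+zw_0=\hat V(s,z)$. ∎

### 3.2 Computing the indices

We find the indices in increasing order. For a set $F$ of pairs with known intercepts, let $\mathcal M_F(z)$ be the following ordinary MDP. A pair $e\in F$ pays $b_e+\kappa_ez$ and ends the process. Any other pair pays $(1+z)\bar r(e)$ and continues. Let $V_F$ be its value, and let $U_F(e,z)=(1+z)\bar r(e)+\gamma\,p_e\cdot V_F(\cdot,z)$.

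Suppose $\zeta_e\le z$ for all $e\in F$. Comparing Bellman equations, using (4) and $W\le U$, gives

$$V(\cdot,z)\le V_F(\cdot,z),\quad\text{with equality if }\zeta_e\ge z\text{ for all }e\notin F.\tag{7}$$

**Algorithm 1.**

1. Set $y=0$ and $F=\emptyset$.
2. Solve $\mathcal M_F(y)$. With the maximum restricted to its optimal actions, solve
$$w(s)=\max_a\min\{\kappa_{s,a},\ \bar r(s,a)+\gamma\,p_{s,a}\cdot w\}.\tag{8}$$
3. For all $e\notin F$ with $\bar r(e)+\gamma\,p_e\cdot w\ge\kappa_e$, record $\zeta_e=y$ and $b_e=U_F(e,y)-\kappa_ey$. Then add these pairs to $F$.
4. For each $e\notin F$, find the least minimizer of $U_F(e,z)-\kappa_ez$ over $z\ge0$, if there is one. If no pair has one, set the remaining indices to $\infty$ and stop. Otherwise let $y$ be the smallest of them and return to step 2.

**Theorem 2.** *If all states are separable, then the indices, the value $V(s,z)$ for any rational $z$, and an optimal policy can be computed exactly in time polynomial in the binary length of the input, including $\gamma$.*

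*Proof. Correctness.* Assume that $F=\{e:\zeta_e<y\}$ on entering step 2, as is true initially. By (7), $V(\cdot,y)=V_F(\cdot,y)$. By (4), $V^+(\cdot,y)$ solves (8), whose solution is unique by contraction. So step 3 yields $F=\{e:\zeta_e\le y\}$.

Let $y'=\min_{e\notin F}\zeta_e>y$. By (7), $U_F=U$ between $y$ and $y'$. Hence $U_F^+(e,\cdot)<\kappa_e$ on $[y,y')$ for every $e\notin F$, and by convexity also on $[0,y')$. If $\zeta_e=y'<\infty$, then $U_F(e,\cdot)\ge U(e,\cdot)$ to the right of $y'$, with equality at $y'$. So $U_F^+(e,y')\ge\kappa_e$. Step 4 therefore returns $y'$, or stops if $y'=\infty$. There are at most $|E|+1$ rounds.

*Cost of a round.* The vector $V_F(\cdot,z)$ is the least solution of the Bellman inequalities, which are jointly linear in the values and $z$. So step 4 takes two linear programs per pair.

To solve (8), start with $H=E$. Let $w_H$ be the value of the MDP on the allowed actions in which pairs of $H$ pay $\kappa_e$ and stop, while the others pay $\bar r(e)$ and continue. Remove from $H$ all pairs with $\bar r(e)+\gamma\,p_e\cdot w_H<\kappa_e$, and repeat. The new Bellman operator maps $w_H$ to a vector at most $w_H$. So the values never increase, and removed pairs keep satisfying their strict inequality. Within $|E|+1$ iterations nothing is removed, and then $w_H$ solves (8).

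The index plan also needs the left slopes. They solve (8) with $\min$ in place of $\max$, which is an ordinary MDP.

*Size of the numbers.* In any mode, each slope $w(s)$ equals $\kappa_e$ or $\bar r(e)+\gamma\,p_e\cdot w$ for the pair $e$ played. This is a nonsingular linear system whose coefficients involve neither $y$ nor the $b_e$. Hence all slopes and lottery probabilities have length bounded by one fixed polynomial.

By (5), the intercepts in the modes $(\zeta_e,\pm)$ are the discounted values of a Markov chain with these probabilities and at most $2|S||E|$ states. So they have polynomial length, and by (6) so does each $b_e$. Every positive index comes from step 4, whose data are the input, the $\kappa_e$ and the $b_e$.

Finally, for a given $z$, apply step 2 with $y=z$ and $F=\{e:\zeta_e<z\}$. ∎

Between consecutive indices, $V=V_F$ for a fixed $F$. The whole tradeoff curve is thus described by at most $|E|+1$ parametric linear programs, where the blind problem of [1] needs one.

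## 4 The RP tradeoff for MDPs with non-separable uncertainty

Fix an action set, a rational polytope $K\ni0$ and observation sets $O$. In a *$(K,O)$-MDP*, each state either has known rewards, or has observation sets $O$ and a positive multiple of $K$ as its deviation set.

**Theorem 3.** *Fix any non-separable $(K,O)$ and any rational $\lambda\in(0,1)$. For acyclic $(K,O)$-MDPs it is PSPACE-hard to decide whether the optimum of $\lambda P+(1-\lambda)R$ reaches a given threshold.*

**Corollary 1.** *Unless $\mathrm P=\mathrm{PSPACE}$, the RP tradeoff of $(K,O)$-MDPs can be computed in polynomial time if and only if $(K,O)$ is separable.*

In the separable case the weight can only stay where it is or drop to an index. We show that any failure of separability lets a state *add a chosen number* to the weight, which then stores a running sum.

### 4.1 A one-stage game

Let $D$ be the set of vertices of sections of $K$, as in Section 2.2. A *pattern* on a set $B$ of actions imposes on each $a\in B$ one of the requirements $d_a=-\delta_a$ or $\chi_a(d)=0$. The points of $K$ that meet a pattern form a face of a section. So if some point of $K$ meets it, some point of $D$ does.

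Every single requirement can be met, but some pattern on all actions cannot. Hence there are a pattern on a nonempty set $B$, met by a nonempty set $K'\subseteq K$, and an action $a^*\notin B$ for which one of the two extensions cannot be met. We choose a number $\Lambda>0$ according to two cases.

* **Case 1:** no point of $K'$ is hidden from $a^*$. We take $\Lambda>\delta_{a^*}$.
* **Case 2:** some point of $K'$ is hidden from $a^*$. Then $\delta'\triangleq-\min_{K'}d_{a^*}$ lies in $[0,\delta_{a^*})$. We take $\Lambda\in(\delta',\delta_{a^*})$.

For $a\ne a^*$ let $\ell_a(d)=d_a+\Lambda_a\chi_a(d)+o_a$, where

$$(\Lambda_a,o_a)=\begin{cases}(0,\ \delta_a)&\text{if the pattern requires }d_a=-\delta_a,\\(\delta_a+1,\ 0)&\text{if it requires }\chi_a(d)=0,\\(0,\ -\max_Kd_a)&\text{if }a\notin B.\end{cases}$$

Then $\max_{a\ne a^*}\mathbb E_\mu\ell_a\ge0$, with equality exactly when $\mu$ is supported on $K'$. Let $\bar u=\max_{a\ne a^*,\,d\in D}\ell_a(d)$, and define the polytope

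$$Q=\Big\{\big(u,\ \mathbb E_\mu d_{a^*},\ \mathbb E_\mu\chi_{a^*}\big):\ \mu\in\Delta(D),\ \max_{a\ne a^*}\mathbb E_\mu\ell_a\le u\le\bar u\Big\}.$$

It does not depend on $\Lambda$. Denote its coordinates by $(u,x,m)$, and put $v=x+\Lambda m$.

**Lemma 3.** *There are a rational $\Lambda$ in the stated range and a rational $q\in(0,1)$ such that the minimizers of $(1-q)u+qv$ over $Q$ form an edge $\Gamma$ on which none of $u,v,m$ is constant.*

*Proof.* Choose $\Lambda$ so that distinct vertices of $Q$ have distinct $(u,v)$, and so that no plane through three non-collinear vertices has a normal $(1-q,q,q\Lambda)$ with $q>0$. Each pair or triple of vertices excludes at most one value of $\Lambda$.

As $q$ runs through $(0,1)$, the minimizers then form a finite sequence of vertices. At each breakpoint they form the edge between two consecutive vertices. The first vertex minimizes $(u,v)$ lexicographically, and the last minimizes $(v,u)$.

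At the first vertex $u=0$, so $\mu$ is supported on $K'$. In Case 1 this gives $m=1$. In Case 2, the function $d_{a^*}+\Lambda\chi_{a^*}$ is zero at the hidden points of $K'$ and positive at its other points, so $m=0$.

At the last vertex, $\mu$ is supported on minimizers of $d_{a^*}+\Lambda\chi_{a^*}$ over $D$. In Case 1 these are the hidden points, so $m=0$. In Case 2 the minimum is negative, so $m=1$.

In both cases some two consecutive vertices differ in $m$. They also differ in $(u,v)$, and they agree in $(1-q)u+qv$ at their breakpoint. So they differ in both $u$ and $v$. ∎

On $\Gamma$ we have $u=\hat u(m)$ and $v=\hat v(m)$, for affine functions whose slopes have opposite signs. Define the linear forms

$$h(z,y)=z\,\hat u(1-y/z),\qquad k(z,y)=z\,\hat v(1-y/z),$$

extended by linearity to $z=0$. Let $1-\theta$ be the midpoint of the range of $m$ on $\Gamma$, so that $\theta\in(0,1)$.

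The next lemma says that Nature can be made to pass on a weight close to a prescribed $y^*$.

**Lemma 4.** *There is a constant $C\ge1$ with the following property. Let $z,\epsilon>0$ and $|y^*-\theta z|+C\epsilon\le z/C$. Let $\varphi$ be convex and continuous on $[0,z]$, with $|\varphi|\le\epsilon$ on $I=[y^*-C\epsilon,\,y^*+C\epsilon]$. Then for some $\tilde y\in I$,*

$$\min_Q\max\big\{zu-h(z,y^*),\ \ zv-k(z,y^*)+\varphi(z-zm)\big\}=q\,\varphi(\tilde y).$$

*Proof.* For $C$ large, each $y\in I$ equals $z-zm$ at a point of $\Gamma$. Let $u^*,v^*,m^*$ be the values at the point for $y^*$. The function being minimized is

$$\Omega=\max\{z(u-u^*),\ z(v-v^*)+\varphi(z-zm)\}.$$

By Lemma 3, that point is the only point of $Q$ with $u\le u^*$ and $v\le v^*$. Hoffman's theorem [12] bounds the distance to a nonempty polyhedron by a constant times the largest constraint violation, and the constant does not depend on the right-hand sides. Hence

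$$|m-m^*|\le C_0\max\{u-u^*,v-v^*\}\quad\text{on }Q,\tag{9}$$

with $C_0$ depending only on $Q$ and $\Lambda$. Take $C\ge3C_0$.

The convex function $\Omega$ is at most $\epsilon$ at the point for $y^*$. By (9) it is at least $2\epsilon$ wherever $z-zm$ is an endpoint of $I$. So its minimum is attained where $z-zm\in I$. There $\Omega$ is at least the $(1-q,q)$-average of its two terms, which is at least $q\varphi(z-zm)$ by Lemma 3. Thus $\min\Omega\ge q\min_I\varphi$.

Along $\Gamma$, the quantity $z(u-u^*)-z(v-v^*)$ is affine and vanishes at $m^*$. By (9) its absolute value is at least $3\epsilon$ at the two endpoints of $I$. So the two terms of $\Omega$ are equal at some point of $\Gamma$ in between. There $\Omega$ equals their average, which is $q\varphi(z-zm)$. Thus $\min\Omega\le q\max_I\varphi$, and continuity of $\varphi$ finishes the proof. ∎

### 4.2 Proof of Theorem 3

Throughout, $z_0=(1-\lambda)/\lambda$, and constants may depend on $K$, $O$ and $\lambda$.

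**The source problem.** In the subset-sum game we are given pairs of integers $\{c_i^0,c_i^1\}$, $i=1,\dots,n$, in binary. An existential and a universal player take turns picking one number from each successive pair. It is PSPACE-complete to decide whether the existential player can force a given total [13, 14]. Shifting the first pair, we take that total to be $0$.

As in [15], we replace the universal player by a fair coin. Define

$$L_n(X)=-X^2,\qquad L_{i-1}(X)=\mathop{\rm op}_{c\in\{c_i^0,c_i^1\}}L_i(X+c),$$

where op is the maximum at existential moves and the average at universal moves. Then $L_0(0)=0$ for yes-instances, and $L_0(0)\le-2^{-n}$ otherwise.

Let $M_0=0$, $M_i=M_{i-1}+\max_j|c_i^j|+1$ and $M=M_n$. For $|c|\le M$, the function $L_i(X)+(X-c)^2$ is $8M$-Lipschitz on $[-M,M]$, and its absolute value there is at most $4M^2$.

**Balanced states and ramps.** Call a state *balanced* if its robust value is $0$. Subtracting $R^*(s)$ from the rewards of $s$ balances it, and changes $V(s,z)$ by $-(1+z)R^*(s)$. If all successors of a state are balanced, the $R^*$ term in (1) vanishes.

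For $H\ge0$ and $G>2z_0H$ there is a balanced state, a *ramp*, with value $G-Hy$ for $y\in[0,2z_0]$. To build it, pick an action with $\delta_a>0$, which exists because otherwise $d=0$ would satisfy Definition 1. Make a final state with deviation set $\frac{G+H}{\delta_a}K$. Give $a$ the nominal reward $G$, and give the other actions rewards that are always below $-H$. The ramp has known zero rewards, and offers a choice between stopping and entering that state. Its value is $\max\{0,G-Hy\}$.

**The adder.** An adder with shift $t$ is a state with deviation set $K$ and balanced successors. It has a large free parameter $G$.

Each action $a\ne a^*$ has nominal reward $\bar r_a=\Lambda_a+o_a$ and leads to a ramp of value $G-\bar r_a-\Lambda_ay$. Its term in (1) is $G+z\,\mathbb E_\mu\ell_a$.

The action $a^*$ has nominal reward $\bar r_{a^*}=\Lambda+(h-k)(1,1)$. Its successors will be chosen so that their expected value at weight $y\in[0,2z_0]$ is

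$$G-\bar r_{a^*}+(h-k)(0,t)-\Lambda y+\varphi(y)\tag{10}$$

for a convex function $\varphi$. Its term in (1) is then

$$G+(h-k)(z,z+t)+zv+\varphi(z-zm).$$

Suppose that $z\le2z_0$ and that Lemma 4 applies with $y^*=z+t$. By (1), the adder has value $G+h(z,z+t)+q\varphi(\tilde y)$.

The nominal rewards of the adder depend only on $(K,O)$. Hence so does its robust value $\rho$. After balancing, its value is

$$\big(G+h(0,t)-\rho\big)+\beta z+q\,\varphi(\tilde y),\qquad\beta\triangleq h(1,1)-\rho .\tag{11}$$

The slope $\beta$ is the same for all adders. Fix a rational $\omega\in(0,\frac12]$ with $\omega|\beta|\le\Lambda/2$.

**The chain.** Put $z_i=\theta^iz_0$. Let $\eta$ be the largest power of $\frac12$ with

$$40nCM^3\eta\le2^{-n-2},\qquad 4CM\eta\le z_n,\qquad4M\eta\le\Lambda,$$

and let $\epsilon_i=(q\omega)^{n-i}\eta^2$. We construct balanced states $s_n,\dots,s_0$ and affine functions $\alpha_i$, of slope $0$ or $\beta$, such that for all real $|X|\le M_i$,

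$$\begin{aligned}V(s_i,z_i+\eta X)&=\alpha_i(z_i+\eta X)+\epsilon_i\big(L_i(X)+X^2+\mathrm{err}_i(X)\big),\\ |\mathrm{err}_i(X)|&\le40(n-i)CM^3\eta.\end{aligned}\tag{12}$$

For $i=n$, take a final state with zero reward and $\alpha_n=0$.

Given $s_i$, build one adder for each $c\in\{c_i^0,c_i^1\}$. Its shift is $t=z_i-z_{i-1}+\eta c$, and

$$\varphi(y)=\omega\Big[V(s_i,y)-\alpha_i(y)+\epsilon_i\Big(c^2-2c\,\frac{y-z_i}{\eta}\Big)\Big].$$

This function is convex. Expression (10) is now $\omega V(s_i,y)$ plus an affine function whose slope is at most $-\Lambda+\omega|\beta|+2M\eta\le0$. For large $G$ it is therefore realized by moving to $s_i$ with probability $\omega$ and to a ramp otherwise.

We check the hypotheses of Lemma 4. By (12), for $|X'|\le M_i$,

$$\varphi(z_i+\eta X')=\omega\epsilon_i\big(L_i(X')+(X'-c)^2+\mathrm{err}_i(X')\big).\tag{13}$$

Its absolute value is at most $\epsilon\triangleq5M^2\eta^2$. Let $z=z_{i-1}+\eta X$ with $|X|\le M_{i-1}$, so that $z_n/2\le z\le2z_0$ and $y^*=z_i+\eta(X+c)$. Since $C\epsilon\le\eta$, the interval $I$ lies in the range of (13). Moreover,

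$$|y^*-\theta z|+C\epsilon\le\eta M+\eta\le z_n/(2C)\le z/C.$$

So the lemma applies, and $\tilde y=z_i+\eta X'$ with $|X'-(X+c)|\le5CM^2\eta$. By (13) and the Lipschitz bound,

$$q\varphi(\tilde y)=\epsilon_{i-1}\big(L_i(X+c)+X^2+\mathrm{err}\big),\qquad|\mathrm{err}|\le40(n-i+1)CM^3\eta .$$

Choose the parameters $G$ of the two adders so that the constant terms in (11) equal the same integer. Their common affine part is $\alpha_{i-1}$. Let $s_{i-1}$ have known zero rewards and lead to the two adders, by choice if move $i$ is existential and by a fair coin otherwise. It is balanced, and (1) gives (12) for $i-1$.

**Conclusion.** The integer just chosen can be taken within a constant multiple of $1+|\alpha_i(0)|$. So the MDP has $O(n)$ states, and all its numbers have polynomial length. By (12) with $i=0$, the subset-sum instance is a yes-instance exactly when

$$V(s_0,z_0)\ge\alpha_0(z_0)-2^{-n-1}\epsilon_0 .\qquad∎$$

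### 4.3 Rewards fixed in advance

The finite-horizon criterion of [1, Section 3.1] lets Nature choose one reward vector before the process starts, with each state belonging to a single stage. For blind policies this is equivalent to the game above. For observing policies it is not, and even intervals become hard.

**Theorem 4.** *Suppose that Nature fixes all rewards in advance and that $O(a)=\{a\}$. For every rational $\lambda\in(0,1)$, computing the optimal tradeoff is NP-hard, even with interval uncertainty and seven stages.*

*Proof.* Given a digraph with $N$ arcs, let $k^*$ be the largest number of arcs $(i,j)$ with $x_i=1$ and $x_j=0$, over all binary vectors $x$. Computing $k^*$ is NP-hard, because replacing each edge by two opposite arcs reduces Max-Cut [16] to it.

A *toll* of size $c$ is a one-action state with reward in $[-c,0]$ and nominal reward $0$. At a *gate* the decision maker may quit or continue, with zero reward. The process runs as follows.

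1. A uniformly random arc $(i,j)$ is drawn. It leads to its own toll of size $2$ and then to its own gate.
2. If she continues, a fair coin is tossed. Heads leads through a toll $u_i$ of size $2$ to $v_i$. Tails leads through an idle state to $v_j$.
3. Each $v_i$ is a toll of size $1$. It is followed by a gate and then by a final reward in $[-2,5z]$, with nominal value $5z$.

Let $\pi^*$ quit exactly when it has seen a deviation, so that $P(\pi^*)=5z$. Against $\pi^*$, Nature sets the final reward to $-2$ and charges each toll fully or not at all. Let $x_i=1$ if $v_i$ is charged.

After tails the loss is $2-x_j$. After heads it is $2+x_i$ if $u_i$ is charged and $2-x_i$ if not, so Nature charges $u_i$. Charging the arc's own toll gives the loss $2$. The largest expected loss on arc $(i,j)$ is therefore $\max\{2,\ 2+(x_i-x_j)/2\}$, and

$$R(\pi^*)=-2-k^*/(2N).$$

Let $\mathbf r^*$ attain this value. We claim that $\pi^*$ maximizes $P$ plus $z$ times the return under $\mathbf r^*$. All rewards of $\mathbf r^*$ are nonpositive, so quitting is best after a deviation. A history with no deviation is at least as likely under the nominal rewards as under $\mathbf r^*$. Quitting there forfeits $5z$ in the nominal model and saves at most $5$ under $\mathbf r^*$, so it gains nothing.

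Hence the optimum of $P+zR$ is $5z+zR(\pi^*)$, which determines $k^*$. ∎

## 5 A worked example

A machine has one state and two speeds, and $\gamma=0.9$. The slow speed pays a reward in $[0,1]$, nominally $1$. The fast speed pays a reward in $[-10,2]$, nominally $2$. Only the collected reward is seen. Here $R^*=0$, $\kappa_{\rm slow}=0$ and $\kappa_{\rm fast}=-10$.

Substitution in (3) verifies that

$$V(z)=\max\{20-10z,\ 15\},\qquad\zeta_{\rm fast}=0,\qquad\zeta_{\rm slow}=\tfrac12 .$$

The slopes of $U(\mathrm{slow},\cdot)$ at $\frac12$ are $-8$ and $1$, so its lottery picks the left mode with probability $\frac19$. For $\lambda\le\frac23$ an optimal policy therefore starts slow, and after each nominal reward shifts to fast with probability $\frac19$. It then stays fast. At the first shortfall, at either speed, it settles on slow forever.

With and without observation the tradeoff curve is a segment, with the following endpoints $(P,R)$.

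| | Most robust end | Highest nominal return |
|---|---|---|
| Blind policies | $(10,\ 0)$ | $(20,\ -100)$ |
| Observing policies | $(15,\ 0)$ | $(20,\ -10)$ |

Looking at the rewards adds half again to the nominal return at no cost in robustness. At the other end it cuts the worst-case loss tenfold.

## 6 Concluding remarks

The RP tradeoff under reward uncertainty is tractable for all polytopes when the policy ignores its rewards. Once rewards are observed, the tradeoff can improve substantially, and separability marks the exact boundary between polynomial time and PSPACE-hardness. On the tractable side, one index per state-action pair serves all tradeoff weights.

The results assume that rewards are observed without noise. Theorem 3 concerns exact computation: its gap is exponentially small, so it does not exclude good approximations. We have not determined whether the non-separable problems belong to PSPACE.

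## References

[1] H. Xu and S. Mannor. The robustness-performance tradeoff in Markov decision processes. In *Advances in Neural Information Processing Systems 19*, 2006.

[2] S. Mannor, O. Mebel, and H. Xu. Lightning does not strike twice: Robust MDPs with coupled uncertainty. In *Proc. ICML*, 2012.

[3] D. Scheftelowitsch, P. Buchholz, V. Hashemi, and H. Hermanns. Multi-objective approaches to Markov decision processes with uncertain transition parameters. arXiv:1710.08986, 2017.

[4] V. Bruyère, E. Filiot, M. Randour, and J.-F. Raskin. Meet your expectations with guarantees: Beyond worst-case synthesis in quantitative games. In *Proc. STACS*, 2014.

[5] M. Johanson, M. Zinkevich, and M. Bowling. Computing robust counter-strategies. In *Advances in Neural Information Processing Systems 20*, 2007.

[6] R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

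[7] T. De Angelis and E. Ekström. Playing with ghosts in a Dynkin game. arXiv:1905.06564, 2019.

[8] E. Ekström, A. Milazzo, and M. Olofsson. The de Finetti problem with unknown competition. arXiv:2204.07016, 2022.

[9] M. Harris and B. Holmström. A theory of wage dynamics. *Rev. Econ. Stud.*, 49, 1982.

[10] H. Zhang, Y. Cheng, and V. Conitzer. Efficient algorithms for planning with participation constraints. In *Proc. ACM EC*, 2022. arXiv:2205.07767.

[11] L. S. Shapley. Stochastic games. *Proc. Natl. Acad. Sci.*, 39, 1953.

[12] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Natl. Bur. Stand.*, 49, 1952.

[13] S. Travers. The complexity of membership problems for circuits over sets of integers. *Theor. Comput. Sci.*, 369, 2006.

[14] J. Fearnley and M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Inf. Comput.*, 243, 2015.

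[15] C. Haase and S. Kiefer. The odds of staying on budget. In *Proc. ICALP*, 2015.

[16] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theor. Comput. Sci.*, 1, 1976.
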